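\documentclass[12pt,a4paper]{article}
\usepackage[margin=20mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Def}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Question}[Theorem]{Question}
\newtheorem{Conjecture}[Theorem]{Conjecture}

\newcommand{\dd}{\,{\rm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Vol}{\operatorname{Vol}}

\title{Alpern's Caching Game when some nuts may be missed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Alpern's Caching Game, a hider buries $k$ nuts in $n$ holes by digging at most 1 in total, and a searcher who can dig $h$ has to find $j$ of them. Cs\'oka solved the double limit $h,\,n/h\to\infty$ of this game when at most one nut may be missed.

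We treat all $2\le j<k$, assuming that $h/k^2$ and $n/(k^8h)$ tend to infinity. We give an explicit formula which is within a factor of 5 of the value, uniformly in $k$ and $j$, and which is asymptotically exact if $j/k\to0$. If $r=k-j$ is fixed and $k\to\infty$, then we show that the value is asymptotic to $c_r\,k!\,(\ln k)^{r-1}(h/n)^j$ with an explicit constant $c_r$.

We also disprove, for every $k\ge7$, Cs\'oka's conjecture that the value for $j=k$ is $h^k/\binom{n+k-1}{k}$ whenever $\frac{k+1}{k-1}\le h\le\frac nk$.
\end{abstract}

\section{Introduction}

Caching games were introduced by Alpern, Fokkink, Lidbetter and Clayton \cite{AFLC} as a model of an animal that stores food and has to keep a certain amount of it away from a pilferer. If a single nut is enough for survival, then the pilferer has to find everything. Most of the later work is about this case, where a good hiding strategy is to choose the depths uniformly at random from a simplex.

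If the hider needs several nuts, then the game changes. The searcher can give up the deepest nuts, so the hider should not spend too much on any of them. But if he makes the depths too similar, then they become predictable. Cs\'oka \cite{Cs} suggested studying limits of the game in which the number of nuts and the number of nuts to be found both tend to infinity.

We will analyze this trade-off for every number of nuts and every target of at least two nuts, when the digging time and the number of holes are large. The hider will choose the depths uniformly, subject to a fixed sum and a common upper limit. The strategy of the searcher will come from a limit problem which has neither holes nor time in it. The value can be superexponentially small, but our two bounds on it will differ by a factor of less than 5. We will also find the exact asymptotics at the two ends of the range of targets. In particular, each nut that the searcher may miss, after the first one, brings a factor of order $\ln k$ into the normalized value.

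The results are stated in Section~\ref{sec:game} and the case of missed nuts is treated in Section~\ref{sec:missed}. In Section~\ref{sec:counter}, we return to the game in which all nuts must be found, and we show that uniform hiding is not optimal in a part of the range where it was conjectured to be.

\section{Alpern's Caching Game}\label{sec:game}

\begin{Def}
In the game $G(k,j,n,h)$, the hider (he) places each of $k$ nuts at a positive depth in one of $n$ holes. The depths of the deepest nuts of the non-empty holes must add up to at most 1. The searcher (she) digs adaptively, at most $h$ in total, and she notices a nut when she reaches it. She wins if she finds at least $j$ nuts. The \textbf{value} $v(k,j,n,h)$ is her winning probability under optimal play.
\end{Def}

A pure strategy of the hider is called a \emph{placement}. It is \emph{separated} if no hole contains two nuts. All our bounds come from explicit strategies, so they hold for both the lower and the upper value of the game. We write $(x)_j=x(x-1)\cdots(x-j+1)$ and $x_+=\max(x,0)$.

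\subsection{Previous results}

The game with $k=j=2$ and $n\le4$ was solved in \cite{AFLC,CL}. For fixed $k\ge j\ge2$, Cs\'oka \cite{Cs} defined the \emph{double limit game}, whose value is
\[
v(k,j)=\lim_{h\to\infty,\ n/h\to\infty}\Big(\frac nh\Big)^j v(k,j,n,h).
\]
He showed that $v(k,k)=k!$, and his argument also gives $v(k,k-1)=k!$. We will work in the finite game, so our proofs do not use the existence of this limit.

Cs\'oka also proved that $v(k,k,n,h)\le h^k/\binom{n+k-1}{k}$, and he made the following conjecture for real $h$.

\begin{Conjecture}[Cs\'oka \cite{Cs}]\label{conj}
If $k\ge2$ and $\frac{k+1}{k-1}\le h\le\frac nk$, then $v(k,k,n,h)=h^k/\binom{n+k-1}{k}$.
\end{Conjecture}

P\'alv\"olgyi \cite{Pa} proved the formula for integer $h$ and large enough $n$, and he left the non-integer case open. J\'anosik, Mikl\'os, Simon and Z\'olomy \cite{JMSZ} settled further cases with integer $h$ and few nuts. Both papers are about $j=k$, and \cite{Pa} asks what happens if only some of the nuts have to be found.

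\subsection{The new results}

Let $r=k-j\ge1$ be the number of nuts that may be missed, and let $s=r-1$. Put $\tau(m)=m!\,e^m/m^m$ and $\tau(0)=1$, so that $\tau(m)\sim\sqrt{2\pi m}$. Define
\[
E(k,j)=\inf_{\theta>0}\frac{\theta^{s}}{(1-e^{-\theta})^{k-1}},
\qquad
F(k,j)=\frac{k!}{r!}\cdot\frac{\tau(k-1)}{\tau(j)\,\tau(s)}\cdot E(k,j).
\]
For $r=1$, we have $E=1$ and $F=k!$. For $r\ge2$, the infimum is attained at the unique solution of
\begin{equation}\label{eq:theta}
\frac{e^\theta-1}{\theta}=1+\frac js .
\end{equation}

By the \textbf{sparse limit} we mean any sequence of parameters with $2\le j<k$, $h/k^2\to\infty$ and $n/(k^8h)\to\infty$. Here $k$ and $j$ may be fixed or may vary.

\begin{Theorem}\label{thm:all}
In the sparse limit,
\[
\big(1-o(1)\big)F(k,j)\le\Big(\frac nh\Big)^j v(k,j,n,h)\le\big(\sqrt{24}+o(1)\big)F(k,j).
\]
If in addition $j/k\to0$, then $\sqrt{24}$ can be replaced by 1.
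\end{Theorem}

In particular, $F(k,j)\le v(k,j)<5F(k,j)$ for all $2\le j<k$.

Let $B_m$ denote the density of the sum of $m$ independent uniform variables on $[0,1]$. Its maximum is $\beta_m=B_m(m/2)$.

\begin{Theorem}\label{thm:log}
In the sparse limit, if $r=k-j$ is fixed and $k\to\infty$, then
\[
v(k,j,n,h)=\big(1+o(1)\big)\,\frac{\beta_r}{r!}\;k!\,(\ln k)^{r-1}\Big(\frac hn\Big)^j .
\]
\end{Theorem}

For example, $v(k,k-2)\sim\frac12k!\ln k$ and $v(k,k-3)\sim\frac18k!\ln^2k$. Our last theorem is about $j=k$, and it does not involve any limit.

\begin{Theorem}\label{thm:counter}
If $1<h\le n$ and $h^k<\binom{k+\lceil h\rceil-1}{k}$, then $v(k,k,n,h)<h^k/\binom{n+k-1}{k}$.
\end{Theorem}

\begin{Corollary}
Conjecture~\ref{conj} is false for every $k\ge7$. It fails whenever $\frac{k+1}{k-1}\le h<(k+1)^{1/k}$ and $n\ge kh$.
\end{Corollary}

\begin{proof}
For these $h$, the binomial coefficient in the condition of Theorem~\ref{thm:counter} is $k+1$. The interval is non-empty, because $\big(\frac{k+1}{k-1}\big)^k$ is decreasing in $k$ and $(4/3)^7<8$.
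\end{proof}

Both of our hiding strategies will be analyzed by the counting method of \cite{Cs}. Suppose that all depths are multiples of $1/b$. Then a pure searching strategy amounts to an adaptive sequence of at most $\lfloor hb\rfloor$ \emph{probes}, each of which examines the next grid point of a hole. (Simultaneous probes are listed in the order of the holes.) For a fixed strategy, the serial numbers of the first $j$ successful probes determine where these $j$ nuts are.

\section{The game for $j<k$}\label{sec:missed}

\subsection{The strategy of the hider}

Let
\[
W=\sup_{0<x<k}\frac{B_k(x)}{x^j},\qquad U(k,j)=\binom kj\frac{\beta_r}{W}.
\]

\begin{Proposition}\label{prop:hider}
If $n\ge k$, then the searcher cannot guarantee a winning probability larger than $U(k,j)\,h^j/(n)_j$, even if only separated placements are allowed.
\end{Proposition}

\begin{proof}
Fix $0<x<k$. Let $(y_1,\dots,y_k)$ be a uniform random point of
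\[
\Big\{y\in[0,1/x]^k:\ \sum y_i=1\Big\}.
\]
The joint density of $y_1,\dots,y_j$ on $[0,1/x]^j$ is $x^jB_r\big(x-x\sum_{i\le j}y_i\big)/B_k(x)$. This is at most $c=\beta_rx^j/B_k(x)$, and by symmetry the same holds for any $j$ coordinates.

For an integer $b>k$, the hider chooses $k$ different holes uniformly at random, and he uses the depths $\lceil(b-k)y_i\rceil/b$. These add up to at most 1. Any $j$ given grid points are all occupied with probability at most $\frac{(k)_j}{(n)_j}\,c\,(b-k)^{-j}$. So the searcher wins with probability at most
\[
\binom{\lfloor hb\rfloor}{j}\frac{(k)_j}{(n)_j}\,\frac{c}{(b-k)^j}
\ \longrightarrow\ \binom kj\,\frac{c\,h^j}{(n)_j}\qquad(b\to\infty).
\]
Finally, we take the infimum over $x$.
\end{proof}

\begin{Lemma}\label{lem:U}
Let $1\le j<k$.
\begin{enumerate}
\item[(a)] $U(k,j)\le\sqrt{24}\,F(k,j)$.
\item[(b)] If $j/k\to0$, then $U(k,j)\le(1+o(1))F(k,j)$.
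\item[(c)] If $r$ is fixed and $k\to\infty$, then $U(k,j)\le(1+o(1))\frac{\beta_r}{r!}k!(\ln k)^{r-1}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For $\theta>0$, put $q=1-e^{-\theta}$ and $z=q/\theta$. The sum of $k$ independent variables with density $e^{-\theta x}/z$ on $[0,1]$ has density
\begin{equation}\label{eq:phi}
\varphi(x)=B_k(x)e^{-\theta x}z^{-k}\le Wx^je^{-\theta x}z^{-k}.
\end{equation}
Integrating this gives $1\le W\,j!\,\theta^{-j-1}z^{-k}$, and hence
\[
U(k,j)\le\frac{k!}{r!}\,\beta_r\,\frac{\theta^s}{(1-e^{-\theta})^k}.
\]
The choice $\theta=\ln k+\ln\ln k$ proves (c). Letting $\theta\to\infty$ proves (a) for $r=1$.

Now let $r\ge2$, and let $\theta$ be given by \eqref{eq:theta}, so that $E(k,j)=\theta^{-j}z^{1-k}$. Taking the maximum in \eqref{eq:phi} gives
\[
\|\varphi\|_\infty\le W\Big(\frac j{e\theta}\Big)^jz^{-k}=\frac{W\,j!\,E(k,j)}{\tau(j)\,z}.
\]
The sequence $\tau(m)/\sqrt{m+1}$ is increasing. Indeed, with $t=\frac1{m+1}$, we have
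$\ln\frac{\tau(m+1)}{\tau(m)}=\sum_{i\ge1}\frac{t^i}{i(i+1)}\ge\frac12\ln(1+t)$. Therefore,
\begin{equation}\label{eq:ratio}
\frac{U(k,j)}{F(k,j)}\le\frac{\tau(s)}{\tau(k-1)}\cdot\frac{\beta_r}{z\|\varphi\|_\infty}
\le\sqrt{\frac rk}\cdot\frac{\beta_r}{z\|\varphi\|_\infty}.
\end{equation}

The variance $V$ of one summand satisfies $\theta^2V=1-\theta^2(1-q)/q^2$. As $\theta\ge q+q^2/2$, we have $\theta^2\ge q^2(1+q)$, and so $V\le z^2$. A density bounded by $M$ has variance at least $1/(12M^2)$, the uniform density being extremal. Hence $z\|\varphi\|_\infty\ge1/\sqrt{12k}$. By Ball's theorem \cite{Ball}, every hyperplane section of the unit cube has volume at most $\sqrt2$, which gives $\beta_r\le\sqrt{2/r}$. Now (a) follows from \eqref{eq:ratio}.

If $j/k\to0$, then $\theta\to0$, $z\to1$ and $V\to\frac1{12}$. The summands are bounded, so the Central Limit Theorem gives $\|\varphi\|_\infty\ge(1-o(1))\sqrt{6/(\pi k)}$. The local limit theorem gives $\beta_r\sim\sqrt{6/(\pi r)}$. So \eqref{eq:ratio} implies (b).
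\end{proof}

\subsection{A limit problem for the searcher}

\begin{Def}
A \textbf{plan} assigns to every sequence $y_1,\dots,y_{l-1}\in(0,1]$ with $1\le l\le j$ a non-increasing function $p(\,\cdot\mid y_1,\dots,y_{l-1})\ge0$ on $(0,1]$ with integral at most 1. Its \textbf{score} against $y=(y_1,\dots,y_k)$ is
\[
\frac1{j!}\sum_{i_1,\dots,i_j}\ \prod_{l=1}^jp(y_{i_l}\mid y_{i_1},\dots,y_{i_{l-1}}),
\]
where the sum is over the sequences of $j$ different indices. A finite mixture of plans \textbf{guarantees} $S$ if its expected score is at least $S$ whenever all $y_i>0$ and $\sum y_i\le1$.
\end{Def}

The function $p$ describes how the searcher divides her effort among the depths, given the depths of the nuts found so far. It is required to be non-increasing because she digs from the top.

\begin{Lemma}\label{lem:plan}
Let $1\le j<k$, $0<\eta<\frac13$, $h\ge k^2/\eta$ and $n\ge2k^3h/\eta^2$. If a mixture of plans guarantees $S$, then the searcher can win with probability at least $(1-3\eta)S(h/n)^j$ against every separated placement.
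\end{Lemma}

\begin{proof}
Let $\eps=\eta/k^2$ and $h'=(1-k\eps)h$. We call $\eps+(1-k\eps)y$ the \emph{virtual depth} of a point at depth $y$. The virtual depths of the nuts are at least $\eps$, and they add up to at most 1. Digging a hole to virtual depth $t\ge\eps$ takes time at most $t/(1-k\eps)$. It is enough to show that each plan gives a strategy whose winning probability is at least $(1-3\eta)(h/n)^j$ times the score against the virtual depths.

For a function $p$ of the plan, let $t(u)$ be the length of the interval $\{y:p(y)>u\}$. Choose $u>0$ with density $t(u)$ and put $t=t(u)$; with the remaining probability $1-\int p$, put $t=0$. Then for every $y\in(0,1]$,
\begin{equation}\label{eq:t}
\mathbb E\Big(\frac1t\,;\ t\ge y\Big)=\big|\{u>0:t(u)\ge y\}\big|\ge p(y).
\end{equation}

The searcher orders the holes uniformly at random, and she plays $j$ rounds. In round $l$, she draws $t_l$ in the above way, using the function that belongs to the virtual depths found so far. If $t_l<\eps$, then she gives up. Otherwise she digs the next holes, one after the other, to virtual depth $t_l$, until she finds a nut or cannot continue.

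Fix a sequence of $j$ different nuts, and condition on the independent numbers $t_1,\dots,t_j$ that she would draw along this sequence. Suppose that each $t_l$ is at least the virtual depth of the $l$th nut. Let $m_1,\dots,m_j$ be positive integers with $\sum m_lt_l\le h'$, and let $M=\sum m_l$. Consider the event that the $l$th nut is in hole number $m_1+\dots+m_l$ for each $l$, and that the other $r$ nuts are not in the first $M$ holes. On this event, she finds our $j$ nuts in the given order, within time $h$. As $M+k\le h/\eps+k\le\eta n/k$, its probability is
\[
\frac{(n-M)_r}{(n)_k}\ge(1-\eta)\,n^{-j}.
\]
By rounding up the points of the simplex $\{x>0:\sum x_lt_l\le h'-j\}$, we see that the number of vectors $(m_l)$ is at least
\[
\frac{(h'-j)^j}{j!\,t_1\cdots t_j}\ge\frac{(1-2\eta)\,h^j}{j!\,t_1\cdots t_j}.
\]
Different sequences of nuts and different vectors $(m_l)$ describe different courses of the game. So we can take expectations by \eqref{eq:t}, and add up the probabilities.
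\end{proof}

\subsection{A plan for all $k$ and $j$}

We fix $r$, and we use induction on the number $a$ of nuts still to be found. For $s\ge1$, let $\theta_a$ be the solution of $(e^\theta-1)/\theta=1+a/s$. For $s=0$, let $\theta_a=\infty$. Put
\[
q_a=1-e^{-\theta_a},\qquad d_a=1-e^{-\theta_a/a},\qquad L_j=\prod_{a=1}^j\frac{r+a}{q_a},\qquad L_0=1.
\]

\begin{Proposition}\label{prop:seq}
There is a plan which guarantees $L_j$.
\end{Proposition}

We will arrange that a nut at depth $y$ contributes a multiple of $(d-y)_+$ to the score. Then only the sum of the depths matters. Payoffs of this linear kind are classical in Colonel Blotto games \cite{GW}.

\begin{proof}
Suppose that $a$ nuts are still to be found, and that the depths found so far add up to $1-R$, where $R>0$. With $d=d_a$, we use
\[
p(y)=\frac1{RI}\Big(d-\frac yR\Big)_+\Big(1-\frac yR\Big)^{a-1},
\qquad I=\int_0^d(d-y)(1-y)^{a-1}\dd y .
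\]
(If $R\le0$, then we use $p=0$.) This is a non-increasing probability density.

We claim that from this point on, the score against any $m=r+a$ positive depths with sum at most $R$ is at least $L_aR^{-a}$. For $a=0$, the score is the empty product 1. For $a\ge1$, by induction, it is at least
\[
\frac1a\sum_{i=1}^mp(y_i)\frac{L_{a-1}}{(R-y_i)^{a-1}}
=\frac{L_{a-1}}{aIR^a}\sum_{i=1}^m\Big(d-\frac{y_i}R\Big)_+
\ge\frac{L_{a-1}}{R^a}\cdot\frac{md-1}{aI}.
\]
So with $q=q_a$, we need to show that $q(md-1)\ge m\,aI$. As $(1-d)^a=1-q$, we have
\[
aI=\int_0^d\big(1-(1-y)^a\big)\dd y=\frac{ad-q(1-d)}{a+1}.
\]
Using $m=s+a+1$, we get
\[
(a+1)\big(q(md-1)-m\,aI\big)=qs-(1-q)\,amd .
\]
This is 0 if $s=0$. Otherwise, with $\theta=\theta_a$, it equals $e^{-\theta}\big((m-1)\theta-amd\big)$.

We use the inequality $\frac x{1-e^{-x}}\ge1+\frac x2$ twice. With $x=\theta$, it gives $\frac a{m-1}=1-\frac\theta{e^\theta-1}\le\frac\theta2$. With $x=\theta/a$, it then gives $\frac\theta{ad}\ge1+\frac\theta{2a}\ge\frac m{m-1}$, as required.
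\end{proof}

\begin{Lemma}\label{lem:L}
$L_j\ge F(k,j)$, and $L_a\le k^2L_{a-1}$ for $1\le a\le j$.
\end{Lemma}

\begin{proof}
This is clear for $s=0$, so let $s\ge1$. For $u>0$, put
\[
\Lambda(u)=\min_{\theta>0}\big(\ln\theta-(1+u)\ln(1-e^{-\theta})\big).
\]
The minimum is attained at the solution $\theta=\theta(u)$ of $(e^\theta-1)/\theta=1+u$, which is increasing in $u$. We have $\Lambda(0+)=0$, $\Lambda'(u)=-\ln(1-e^{-\theta(u)})$ and $s\Lambda(j/s)=\ln E(k,j)$.

Let $\chi(u)=\ln\frac{1+u}u-\Lambda'(u)$. Then
\[
e^{\chi(u)}=\frac{(e^\theta-1)(1-e^{-\theta})}{e^\theta-1-\theta}
=1+\frac{\int_0^1(1-t)e^{-\theta t}\dd t}{\int_0^1(1-t)e^{\theta t}\dd t},
\]
so $\chi$ is positive and decreasing. Positivity gives $q_a\ge\frac a{s+a}\ge\frac1k$, which proves the second claim. Monotonicity gives $\sum_{a=1}^j\chi(a/s)\le\int_0^j\chi(t/s)\dd t$, that is,
\[
\ln\binom{k-1}{j}-\ln\prod_{a=1}^j\frac1{q_a}\le\ln\frac{(k-1)^{k-1}}{j^js^s}-\ln E(k,j).
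\]
Since $\binom{k-1}j\frac{j^js^s}{(k-1)^{k-1}}=\frac{\tau(k-1)}{\tau(j)\tau(s)}$ and $\prod_{a=1}^j(r+a)=\frac{k!}{r!}$, this is the first claim.
\end{proof}

\subsection{A sharp strategy for fixed $k-j$}

\begin{Proposition}\label{prop:log}
If $r$ is fixed and $k\to\infty$, then a mixture of two plans guarantees $(1-o(1))\frac{\beta_r}{r!}k!(\ln k)^{r-1}$.
\end{Proposition}

The first plan bets that some $r$ nuts have total depth larger than about $\frac{r\ln k}{2k}$. This works if there are as many deep nuts as in a typical point of the simplex. All other placements lie in a set of small volume, and the second plan searches only in that set.

\begin{proof}
Let $D\subset(0,1)^j$ be a non-empty open set which is symmetric in the coordinates and closed under decreasing them. Let $\Vol D(y_1,\dots,y_l)$ be the volume of its section with the given first $l$ coordinates; for $l=j$, this means the indicator of $D$. The ratios $\Vol D(y_1,\dots,y_l)/\Vol D(y_1,\dots,y_{l-1})$, with $0/0=0$, form a plan. Their product telescopes, so the score of this plan is
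\begin{equation}\label{eq:down}
\frac{\#\{Q\subset\{1,\dots,k\}:\ |Q|=j,\ (y_i)_{i\in Q}\in D\}}{\Vol D}.
\end{equation}

Fix $0<\eta<\frac13$. Let $\ell$ be the largest multiple of $\eta$ not exceeding $\ln k-r\ln\ln k$. We call a sequence of depths \emph{shallow} if for some $x\in\{0,\eta,2\eta,\dots,\ell\}$, fewer than $(1-\eta)ke^{-x}$ of its terms are at least $x/k$. We use the plans of the sets
\[
D_1=\Big\{y\in(0,1)^j:\sum y_i<1-\frac{r\ell}{2k}\Big\},\qquad
D_2=\Big\{y\in(0,1)^j:\sum y_i<1,\ y\text{ is shallow}\Big\}
\]
with probabilities $1-\eta$ and $\eta$, respectively.

\medskip
\textbf{Case 1.} $(y_1,\dots,y_k)$ is shallow.

Then all of its $j$-term subsequences are in $D_2$. To estimate $\Vol D_2$, take a uniform random point of the $j$-dimensional simplex $\{y>0:\sum y_i<1\}$, and count its coordinates which are at least $x/k$. The expectation is $j(1-x/k)^j=(1+o(1))ke^{-x}$, uniformly for $x\le\ell$. The variance is at most the expectation, because $(1-2x/k)^j\le(1-x/k)^{2j}$. By Chebyshev's inequality, the count is below $(1-\eta)ke^{-x}$ with probability $O_\eta(e^x/k)$. Summing over $x$, we get $j!\Vol D_2=O_\eta\big((\ln k)^{-r}\big)$. By \eqref{eq:down}, the second plan scores $\Omega_\eta\big(\frac{k!}{r!}(\ln k)^r\big)$. This is of larger order than what we need.

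\medskip
\textbf{Case 2.} $(y_1,\dots,y_k)$ is not shallow.

Then for every real $x\in[0,\ell]$, at least $(1-2\eta)ke^{-x}$ depths are at least $x/k$. As $ke^{-\ell}\to\infty$, at least $(1-3\eta)ke^{-x}$ of them remain after deleting any set $J$ of at most $r$ indices. So for every non-decreasing $f\ge0$,
\[
\sum_{i\notin J}f(ky_i)\ge(1-3\eta)\,k\int_0^\ell f(x)e^{-x}\dd x .
\]
We apply this $r$ times, starting with the innermost sum. It follows that the number of sequences of $r$ different indices with $y_{i_1}+\dots+y_{i_r}>\frac{r\ell}{2k}$ is at least $(1-3\eta)^rk^r$ times
\[
\int_{\substack{x\in[0,\ell]^r\\ \sum x_i>r\ell/2}}e^{-\sum x_i}\dd x
=\int_{r\ell/2}^\infty e^{-u}\,\ell^{r-1}B_r\Big(\frac u\ell\Big)\dd u
=\big(1+o(1)\big)\,\beta_r\,\ell^{r-1}e^{-r\ell/2}.
\]
The last step holds because $B_r$ is bounded, and continuous at $r/2$. For each such sequence, the other $j$ depths form a point of $D_1$. Moreover, $j!\Vol D_1=\big(1-\frac{r\ell}{2k}\big)^j=(1+o(1))e^{-r\ell/2}$. By \eqref{eq:down}, the first plan scores at least
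\[
\big(1-o(1)\big)(1-3\eta)^r\,\frac{\beta_r}{r!}\;j!\,k^r\,\ell^{r-1}.
\]
Here $j!\,k^r\ge k!$ and $\ell\sim\ln k$. As $\eta$ can be arbitrarily small, the proposition follows.
\end{proof}

\subsection{Back to the original game}

So far the searcher has only dealt with separated placements. The others are much easier for her.

\begin{Lemma}\label{lem:shared}
In the sparse limit, the searcher has a strategy which wins with probability $\omega\big(F(k,j)(h/n)^j\big)$, uniformly over all placements that are not separated.
\end{Lemma}

\begin{proof}
We call a hole \emph{shared} if it contains at least two nuts. Let $H$ be a minimal set of shared holes containing at least $j$ nuts. If there is no such set, then let $H$ consist of all shared holes. Let $u=|H|$, let $j'\ge0$ be the number of nuts that are needed in addition to those in $H$, and let $t=j-j'-u$.

In the first case, $j'=0$ and $u\le\lceil j/2\rceil$. In the second case, $t\ge u$, and there are $j'+r$ nuts outside $H$, all in different holes. As $j\ge2$, in both cases $1\le u\le2t$ and $u\le k/2$.

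The searcher guesses the pair $(t,u)$. She can give probability at least $4^{-t}$ to each possible pair, because $\sum_{t\ge1}2t\,4^{-t}<1$. Then she digs $u\lfloor h/k\rfloor$ random holes to depth 1. These include $H$ with probability at least $\big(\frac h{2kn}\big)^u$. If $j'>0$, then she ignores the shared holes, and she uses her remaining time, which is at least $(1-u/k)h$, according to Proposition~\ref{prop:seq} and Lemma~\ref{lem:plan} with $\eta=\frac16$.

We have $(1-u/k)^k\ge4^{-u}$, and Lemma~\ref{lem:L} gives $L_{j'}\ge k^{-2(t+u)}F(k,j)$. So she wins with probability at least
\[
4^{-t}\Big(\frac h{2kn}\Big)^u\cdot\frac{L_{j'}}2\,4^{-u}\Big(\frac hn\Big)^{j'}
\ge\frac{F(k,j)}2\Big(\frac hn\Big)^j\Big(\frac n{256\,k^8h}\Big)^t .
\]
As $t\ge1$, the last factor tends to infinity.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:all} and \ref{thm:log}]
In the sparse limit, $(n)_j=(1-o(1))n^j$. So the upper bounds follow from Proposition~\ref{prop:hider} and Lemma~\ref{lem:U}.

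Suppose that a strategy wins with probability at least $w$ against every separated placement. By the same two statements, $w=O\big(F(k,j)(h/n)^j\big)$. If the searcher replaces this strategy by the one in Lemma~\ref{lem:shared} with a probability tending to 0 slowly enough, then she wins with probability at least $(1-o(1))w$ against every placement.

By Lemma~\ref{lem:plan}, we can take $w=(1-o(1))S(h/n)^j$ for any $S$ guaranteed by a mixture of plans. Proposition~\ref{prop:seq} and Lemma~\ref{lem:L} give $S=F(k,j)$, which proves Theorem~\ref{thm:all}. Proposition~\ref{prop:log} proves Theorem~\ref{thm:log}.
\end{proof}

\section{Counterexamples for $k=j$}\label{sec:counter}

The \emph{gap} of a nut is its distance from the previous nut in its hole, or from the surface if there is none. The bound $h^k/\binom{n+k-1}k$ of \cite{Cs} comes from choosing both the numbers of nuts in the holes and the gaps uniformly. We show that the searcher cannot avoid checking the placements with very small gaps too often. So the hider does better if he leaves them out.

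\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Let $A=\lceil h\rceil$ and $\eps=\frac{h-A+1}{2(n+k)}$. Let $b$ be a large integer, $N=\lfloor hb\rfloor$ and $m=\lfloor\eps b\rfloor$. We measure gaps in units of $1/b$, and we only consider placements with positive integer gaps. There are $\binom{n+k-1}k\binom bk$ of these. We call a placement \emph{tiny} if its gaps are $k$ different elements of $\{1,\dots,m\}$. As $km\le b$, there are $\binom{n+k-1}k(m)_k$ tiny placements. The hider chooses uniformly from the other ones.

Fix a pure searching strategy. We can assume that it is defined for every sequence of answers, that it never probes below depth 1, and that it stops only after $k$ successful probes or $N$ probes in total. (Here we use $N\le nb$.) It wins against at most $\binom Nk$ placements, including the tiny ones.

\medskip
\textbf{Claim.} For every $k$-element set $Y\subset\{1,\dots,m\}$, the strategy wins against at least $A(A+1)\cdots(A+k-1)$ placements whose set of gaps is $Y$.

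\medskip
We build a tree of answers. At a node of this tree, let $Z\subset Y$ be the set of gaps not yet used. Let $e_x$ be the number of probes made in hole $x$ since the last nut was found there, or since the beginning. Suppose that the next probe is in hole $x$, and let $y=e_x+1$. The answer ``empty'' is always allowed, and the answer ``nut'' is allowed if $y\in Z$. We give the node the weight
\[
\prod_{z\in Z}\Big(A+\#\{z'\in Z:z'>z\}-\#\{x':e_{x'}\ge z\}\Big)_+ .
\]
(Similar products count rook placements on Ferrers boards \cite{GJW}.) The root has weight $A(A+1)\cdots(A+k-1)$.

If $y\notin Z$, then the only child has the same weight. If $y\in Z$, then the answer ``empty'' decreases the factor of $y$ by at most 1, and it does not change the other factors. The answer ``nut'' removes $y$ from $Z$ and resets $e_x$ to 0. This removes the factor of $y$, and it also keeps the other factors: for $z<y$ both counts decrease by 1, and for $z>y$ neither of them changes. So the weight of a node is at most the total weight of its children.

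At a leaf with $Z\ne\emptyset$, all $N$ probes have been made. If at most $A-1$ holes had $e_x\ge m$, then we would have
\[
N\le km+(A-1)b+nm\le\frac{h+A-1}2\,b,
\]
which is false for large $b$. So the factor of the largest element of $Z$ is 0, and the leaf has weight 0. A leaf with $Z=\emptyset$ has weight 1, and it describes a placement with set of gaps $Y$ against which the strategy wins. Different leaves describe different placements. This proves the claim.

\medskip
Summing over $Y$, the strategy wins against at least $\binom{k+A-1}k(m)_k$ tiny placements. Therefore, with $\delta=k!\,\eps^k\in(0,1)$,
\[
\binom{n+k-1}k\,v(k,k,n,h)\le\frac{\binom Nk-\binom{k+A-1}k(m)_k}{\binom bk-(m)_k}
\ \longrightarrow\ \frac{h^k-\delta\binom{k+A-1}k}{1-\delta}\qquad(b\to\infty).
\]
By the assumption of the theorem, this limit is less than $h^k$.
\end{proof}

\section{Concluding remarks}

We have determined the value of the double limit game up to a factor of 5 for all $2\le j<k$, but we have found the correct constant only in two regimes: when $j/k\to0$, and when $k-j$ is fixed and $k\to\infty$. Our results for $j<k$ do not cover small $h$ or small $n/h$. We did not try to optimize the exponents in the definition of the sparse limit. Two natural questions remain.

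\begin{Question}
If $k\to\infty$ and $j/k\to\alpha\in(0,1)$, does $v(k,j)/F(k,j)$ converge? If so, what is the limit?
\end{Question}

\begin{Question}
Does Conjecture~\ref{conj} become true if we add the condition $h^k\ge\binom{k+\lceil h\rceil-1}k$, which is necessary by Theorem~\ref{thm:counter}?
\end{Question}

\begin{thebibliography}{9}

\bibitem{AFLC} S.~Alpern, R.~Fokkink, T.~Lidbetter and N.~S.~Clayton. A search game model of the scatter hoarder's problem. \emph{Journal of the Royal Society Interface} 9(70):869--879, 2012.

\bibitem{Ball} K.~Ball. Cube slicing in $\mathbb R^n$. \emph{Proceedings of the American Mathematical Society} 97:465--473, 1986.

\bibitem{Cs} E.~Cs\'oka. Limit theory of discrete mathematics problems. arXiv:1505.06984.

\bibitem{CL} E.~Cs\'oka and T.~Lidbetter. The solution to an open problem for a caching game. \emph{Naval Research Logistics} 63(1):23--31, 2016.

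\bibitem{GJW} J.~R.~Goldman, J.~T.~Joichi and D.~E.~White. Rook theory I. Rook equivalence of Ferrers boards. \emph{Proceedings of the American Mathematical Society} 52:485--492, 1975.

\bibitem{GW} O.~Gross and R.~Wagner. A continuous Colonel Blotto game. RAND Research Memorandum RM-408, 1950.

\bibitem{JMSZ} \'A.~J\'anosik, Cs.~Mikl\'os, D.~G.~Simon and K.~Z\'olomy. Discrete and continuous caching games. arXiv:2310.13777.

\bibitem{Pa} D.~P\'alv\"olgyi. All or nothing caching games with bounded queries. arXiv:1702.00635.

\end{thebibliography}

\end{document}
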